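\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title{\bf The Price of Learning an Adaptive Sequential Probability Ratio Test: Flat Bayes Risks and Exact Regret for Almost Every Crowd}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayes rule for selecting crowd workers and stopping depends on a class prior and on worker accuracies that have to be learned. We determine what this learning costs.

Our main structural result covers every sequential testing problem with finitely many hypotheses, experiments and responses, positive response probabilities and a positive sampling cost. At almost every parameter, a design that is optimal for a parameter at distance $h$ has excess risk $O(h^{2+\kappa})$ with $\kappa>0$. The bound is uniform in the truncation length and includes the non-truncated test. Thus the usual quadratic cost of estimation is absent.

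We give two consequences for binary labeling by two-coin workers, with parameters in a known compact set on which every worker beats guessing. If the workers are known, total regret stays bounded for almost every prior at which buying a label is worthwhile. If they are unknown, true labels are never revealed, and at least three labels per object are allowed, then regret $(C^*(\eta)+o(1))\log K$ over $K$ objects is attainable at almost every parameter $\eta$. The constant is finite and has a variational formula. No procedure with subpolynomial regret almost everywhere improves on it on a set of positive measure.
\end{abstract}

\section{Introduction}

A requestor who has $K$ objects labeled by a crowd pays for every answer and cannot fully trust any of them. For each object she must decide whom to ask next and when to stop. \citet{Li17} showed that the Bayes solution is an adaptive sequential probability ratio test (Ada-SPRT), in which the log-likelihood ratio and the sample size drive both choices.

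The test requires the class prior and the accuracies of the workers. For known workers, \citet{Li17} proved that plugging in a consistent estimate of the prior makes the average loss converge to the minimal Bayes risk. In terms of the total excess loss, or \emph{regret}, this corresponds to a bound of $o(K)$. For unknown workers they proposed an EM procedure without a guarantee. Two questions remain.
\begin{enumerate}
\item How much is lost by running the test that is optimal for a slightly wrong parameter?
\item What is the smallest regret of a requestor who never sees a true label?
\end{enumerate}

In a smooth decision problem, an error $h$ in the parameter costs order $h^2$. The $k$-th object then contributes order $1/k$, and estimation alone produces regret of order $\log K$. One might expect the same of the non-truncated Ada-SPRT. It can visit infinitely many likelihood ratios, and an arbitrarily small change of the parameter can change the optimal design. We prove that this expectation is wrong when responses take finitely many values.
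\begin{enumerate}
\item \emph{Flatness} (Theorem~\ref{thm:flat}). At almost every parameter an error $h$ costs $O(h^{2+\kappa})$, uniformly in the truncation length. This holds for any finite number of hypotheses, and for errors in the response probabilities as well as in the prior. For two hypotheses, the second derivative of the minimal Bayes risk in the prior is a sum of point masses.
\item \emph{Known workers} (Theorem~\ref{thm:known}). In the two-coin model, an empirical Bayes Ada-SPRT has bounded regret for almost every prior at which sampling is worthwhile.
\item \emph{Unknown workers} (Theorem~\ref{thm:unknown}). On a compact set of two-coin models with workers better than guessing, and with at least three labels allowed per object, the optimal regret is $(C^*(\eta)+o(1))\log K$ almost everywhere. The constant pays only for ruling out parameters that optimal designs cannot distinguish from the truth. Tuning the boundaries and the selection rule adds nothing to it.
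\end{enumerate}

Flatness has a simple source. The posterior depends on the responses only through their counts, so polynomially many posteriors are possible after $n$ steps. An optimal test survives $n$ steps with exponentially small probability. We show that the curvature caused by changes of design, apart from finitely many kinks, is inherited from those later posteriors. The exponential factor then forces it to vanish.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:flat} states the flatness theorem, Section~\ref{sec:eb} treats multiple objects, and Section~\ref{sec:disc} concludes. All proofs are in the supplement.

\section{Related Works}\label{sec:related}

Sequential design with known distributions goes back to \citet{Chernoff59}; see also \citet{NJ13} and, for a recent application to language models, \citet{Li26}. Our worker model is that of \citet{DS79}. Estimation of worker quality without true labels is studied by \citet{Zhang16} and \citet{BC17}. \citet{LL15} learn online a set of workers whose answers are combined by voting. Our benchmark is the exact Bayes design, which adapts within each object. The closest results fall into three groups.

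\renewcommand\labelenumi{\theenumi)}
\begin{enumerate}
\item \emph{Shape of the Bayes risk.} With a finite horizon the risk is piecewise linear in the prior \citep{SS73}. With an infinite horizon this persists for special, finitely transient policies \citep{Sondik78}. In general, Alexandrov's theorem gives a second-order expansion almost everywhere. Theorem~\ref{thm:flat} shows that changes of design contribute nothing to that expansion, with no assumption on the optimal policy.

\item \emph{Empirical Bayes.} \citet{Kar88} combined empirical Bayes with sequential stopping, and \citet{Li17} added experiment selection. For discrete fixed-sample tests, \citet{Liang88} obtained very fast rates by exploiting a gap at the decision threshold. Such a gap exists almost everywhere at each fixed truncation length, but it can disappear as that length grows. Theorem~\ref{thm:known} needs no gap.

\item \emph{Exact logarithmic regret.} The form of $C^*$ and the change of measure behind its lower bound come from \citet{LR85} and \citet{GL97}. We also use the estimate, test and commit scheme of \citet{DM23}. These works choose among finitely many decisions, and the bounds of \citet{WF23} involve the smallest positive gap. The new difficulties here are infinitely many designs, gaps that can accumulate at zero, and workers whose parameters need not be identified even when they are used.
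\end{enumerate}
\renewcommand\labelenumi{\theenumi.}

\section{Model and Problem Setup}\label{sec:model}

An object has a label $\theta\in\{0,\dots,m-1\}$ with a strictly positive prior $\pi$. There are experiments $i\in I=\{1,\dots,M\}$, with responses in a finite set $\mathcal X$. Experiment $i$ returns $x$ with probability $f_{\theta,i}(x;\beta)>0$. This probability is a smooth function of a parameter $\beta$ in an open subset of $\mathbb R^s$. The case $s=0$, in which the experiments are fixed, is allowed. As in \citet{Li17}, experiments may be repeated and responses are independent given $\theta$. Write $\eta=(\pi,\beta)$.

A \emph{design} $d$ assigns to each history either the next experiment or a final decision $D$. Its sample size $N$ must not exceed a truncation length $T\le\infty$. For a fixed cost $c\in(0,1)$, put
\[
R_d(\eta)=\P_\eta(D\ne\theta)+c\,\E_\eta N,\qquad R^*(\eta)=\min_dR_d(\eta),\qquad \Delta_d(\eta)=R_d(\eta)-R^*(\eta).
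\]
The design is \emph{optimal at} $\eta$ if $\Delta_d(\eta)=0$. The Ada-SPRT is such a design. ``Almost every'' always refers to Lebesgue measure.

Now let $K$ independent objects arrive in turn. A \emph{procedure} knows $K$ and chooses, possibly at random, a design $d_k$ for object $k$ from the responses to earlier objects. It never observes a true label. Its regret is
\[
\Reg_K(\eta)=\E_\eta\sum_{k=1}^K\big(\mathbf 1_{\{D_k\ne\theta_k\}}+cN_k\big)-KR^*(\eta)=\E_\eta\sum_{k=1}^K\Delta_{d_k}(\eta).
\]

\subsection{Applications to crowdsourcing}\label{sec:crowd}

In the two-coin model, labels and responses are binary and $\pi$ denotes $\P(\theta=1)$. Worker $i$ answers $1$ with probability $p_{\theta i}$, so her two accuracies are $1-p_{0i}$ and $p_{1i}$. For a known $\gamma\in(0,1/3)$ we use the parameter set
\[
\Theta=\{\gamma\le\pi\le1-\gamma,\quad \gamma\le p_{0i},\quad p_{0i}+\gamma\le p_{1i}\le1-\gamma\ \text{ for all }i\}.
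\]

\section{Structure of the Minimal Bayes Risk}\label{sec:flat}

\begin{theorem}\label{thm:flat}
Consider the general model of Section~\ref{sec:model}.
\begin{enumerate}
\item[(i)] There is $\kappa>0$, depending only on $c,m,M,|\mathcal X|$ and $s$, with the following property. For almost every $\eta$ there are $C,r>0$ such that, for all $T\le\infty$ and all $\eta'$ with $|\eta'-\eta|\le r$,
\[
\Delta_{d'}(\eta)+\Delta_d(\eta')\le C|\eta'-\eta|^{2+\kappa}
\]
whenever $d$ is optimal at $\eta$ and $d'$ is optimal at $\eta'$.
\item[(ii)] If $m=2$, then for every $\beta$ and every $T\le\infty$ the distributional second derivative of $\pi\mapsto R^*(\pi,\beta)$ on $(0,1)$ is a countable sum of point masses.
\end{enumerate}
\end{theorem}

Each $R_d$ is linear in $\pi$. Taking $s=0$ in (i) therefore shows that, for every fixed pool of experiments, the Hessian of the concave function $\pi\mapsto R^*$ vanishes almost everywhere.

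\begin{remark}\rm
The exceptional set cannot be removed, since at a kink of $R^*$ some optimal design loses at first order. Discreteness is also needed. For one Gaussian shift experiment with $T=1$ and small $c$, the function $R^*$ has a strictly negative second derivative on an interval of priors. The loss there has order $h^2$.
\end{remark}

\section{Multiple Hypotheses Testing and Empirical Bayes Approach}\label{sec:eb}

This section concerns the two-coin model with $\eta\in\Theta$.

\subsection{Known workers}

\noindent\textbf{Algorithm 1.} Start from $\hat\pi=1/2$. For each object:
\begin{enumerate}
\item Run a design that is optimal for $\hat\pi$. If it would buy no label, buy one from worker 1 anyway.
\item If the first answer was $X$, given by worker $i$, record $(X-p_{0i})/(p_{1i}-p_{0i})$.
\item Let $\hat\pi$ be the mean of the recorded values, clipped to $[\gamma,1-\gamma]$.
\end{enumerate}

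\begin{theorem}\label{thm:known}
Fix any worker parameters allowed by $\Theta$. For almost every $\pi\in[\gamma,1-\gamma]$ there is $C<\infty$ such that Algorithm 1 has $\Reg_K\le C$ for all $K$ and all $T\le\infty$ for which $R^*<\min(\pi,1-\pi)$.
\end{theorem}

\subsection{Unknown workers}

Let $\KL_d(\eta,\eta')$ be the Kullback--Leibler divergence between the laws, under $\eta$ and $\eta'$, of the responses that $d$ collects on one object. Define
\begin{align*}
\cN(\eta)&=\{\eta'\in\Theta:\ \KL_d(\eta,\eta')=0\text{ for every $d$ optimal at }\eta\},\\
\cB(\eta)&=\{\eta'\in\cN(\eta):\ \text{no design is optimal at both $\eta$ and }\eta'\}.
\end{align*}
A parameter in $\cB(\eta)$ calls for a different design, yet optimal behavior gives no evidence against it. The cheapest way to buy that evidence costs
\[
C^*(\eta)=\inf_\omega\Big\{\int\Delta_d(\eta)\,\omega(\mathrm dd):\ \int\KL_d(\eta,\eta')\,\omega(\mathrm dd)\ge1\text{ for all }\eta'\in\cB(\eta)\Big\},
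\]
where $\omega$ ranges over finite measures on designs. We call the two integrals the \emph{cost} of $\omega$ and its \emph{information} against $\eta'$.

\begin{theorem}\label{thm:unknown}
Let $3\le T\le\infty$.
\begin{enumerate}
\item[(i)] For almost every $\eta\in\Theta$, $C^*(\eta)$ is finite, and it is positive exactly when $\cB(\eta)\neq\emptyset$.
\item[(ii)] Suppose a procedure has $\Reg_K(\eta)=o(K^\epsilon)$ for every $\epsilon>0$ and almost every $\eta\in\Theta$. Then $\liminf_K\Reg_K(\eta)/\log K\ge C^*(\eta)$ for almost every $\eta\in\Theta$.
\item[(iii)] There is a procedure with $\lim_K\Reg_K(\eta)/\log K=C^*(\eta)$ for almost every $\eta\in\Theta$.
\end{enumerate}
\end{theorem}

The procedure in (iii) uses three notions.

An \emph{audit} takes $M$ objects and asks worker $i$ three times about the $i$-th of them. Three moments determine a two-point distribution, so audits identify $\eta$. All estimates below are points of $\Theta$ whose outcome probabilities are closest to the observed frequencies.

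A \emph{block} $b$ of depth $n$ prescribes the first $n$ steps of a design. The histories of length $n$ that it reaches are its \emph{open leaves}.

A \emph{template} $\psi=(b,I_0)$ consists of a block and a set $I_0\subset I$. It stands for the designs that begin with $b$ and then use only workers in $I_0$. Let $\Delta_\psi(\eta)$ be the least value of $\Delta_d(\eta)$ among these designs. For finite $T$ we use only templates with no open leaves and $I_0=\emptyset$. A template is \emph{self-checking} if the following holds for almost every $\eta$: any $\eta'\in\Theta$ that gives the responses in $b$ the same law also gives the same parameters to the workers in $I_0$ and the same posteriors to the open leaves.

\medskip
\noindent\textbf{Algorithm 2.} The inputs are integers $n,B$ and a number $\delta>0$. Only self-checking templates of depth at most $n$ are considered. Put $A_\psi=\{\eta'\in\Theta:\Delta_\psi(\eta')\ge\delta\}$.
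\begin{enumerate}
\item Run $\lceil\sqrt{\log K}\rceil$ audits and compute an estimate $\hat\eta$.
\item Consider pairs $(\psi,\omega)$, where $\omega$ gives a weight $\omega_d\in[0,B]$ to each design that uses at most $B$ labels. Computing cost and information at $\hat\eta$, choose a cheapest pair whose information is at least $1+1/B$ throughout $A_\psi$. Run each $d$ on $\lceil\omega_d\log K\rceil$ objects.
\item Accept $\psi$ if, on the data of step 2, the likelihood ratio of $\hat\eta$ to every $\eta'\in A_\psi$ is at least $K$. If there was no pair or $\psi$ is not accepted, run $\lceil\log^2K\rceil$ new audits and take a template that minimizes $\Delta_\psi$ at the new estimate.
\item On each remaining object, run the block $b$ of the chosen template. At an open leaf, continue with a design that is optimal for the pool $I_0$ under the estimate computed from all earlier runs of $b$ in this step (an arbitrary estimate for the first run).
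\end{enumerate}
Part (iii) is attained by letting the inputs vary sufficiently slowly with $K$, in a way that does not depend on $\eta$.

\section{Discussions}\label{sec:disc}

With discrete responses, errors in the parameters of an optimal sequential test almost everywhere cost less than any quadratic. In the two-coin model this separates the two costs of learning. Refining a correct template has bounded total cost, while finding the template costs $C^*(\eta)\log K$.

The results are asymptotic. The exponent $\kappa$ given by the proof is very small, and the constants depend on $\eta$. Algorithm 2 establishes attainability: we give neither an explicit tuning sequence nor an efficient implementation. It would be useful to find the best $\kappa$, and to extend Theorem~\ref{thm:unknown} to more than two classes, where Theorem~\ref{thm:flat} already applies.

\clearpage
\appendix
\begin{center}{\Large\bf Supplement}\end{center}

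Section~\ref{sec:proofs} proves the theorems, and Section~\ref{sec:lemmas} proves the lemmas stated there.

\section{Proofs of Technical Results}\label{sec:proofs}

\subsection{Notation}

We use the coordinates $\eta=(l,\beta)$, where $l=(\log(\pi_\theta/\pi_0))_{\theta\ge1}$. A \emph{node} is a vector $z=(z_{ix})$ that counts how often experiment $i$ has returned $x$. Its depth is $|z|=\sum z_{ix}$, and $e_{ix}$ denotes a unit vector. Put
\[
w_\theta(z)=\pi_\theta\prod_{i,x}f_{\theta,i}(x)^{z_{ix}},\qquad q_z=\sum_\theta w_\theta(z).
\]
Any history with counts $z$ that a design can produce has probability $q_z$. Bayes' rule replaces $\eta$ by
\[
S_z\eta=(l+z\cdot\lambda(\beta),\ \beta),
\]
where $\lambda$ lists the one-step log-likelihood ratios. Each $S_z$ preserves Lebesgue measure. Hence a property that holds almost everywhere holds, for almost every $\eta$, at all the points $S_z\eta$.

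Let $V_z(\eta)$ be the minimal risk at $S_z\eta$ with truncation length $T-|z|$, and let $W_z=q_zV_z$. The \emph{gaps} of experiment $i$ and of decision $\theta$ at $z$ are
\[
g_{z,i}=c+\sum_x\frac{q_{z+e_{ix}}}{q_z}V_{z+e_{ix}}-V_z,\qquad g_{z,\theta}=1-\frac{w_\theta(z)}{q_z}-V_z .
\]
By the Bellman equation, the gaps of the available actions lie in $[0,2]$ and the smallest is zero. Telescoping gives, for every design of finite risk,
\begin{equation}\label{eq:gaps}
\Delta_d=\sum q_z\,g_{z,a}.
\end{equation}
The sum runs over the histories that $d$ reaches, with $z$ the counts and $a$ the action taken. A design is optimal exactly when all its actions have gap zero.

\begin{lemma}\label{lem:basic}
Let $\beta$ range over a compact convex subset of its domain, and let $l$ be arbitrary. There are $\alpha,r_0,C>0$, independent of $T$ and with $\alpha$ depending only on $c$, such that the following holds. If $d$ is optimal at $\eta$, then $\P_\eta(N\ge n)\le2e^{-\alpha n}$. Within distance $r_0$ of $\eta$, we have $\P(N\ge n)\le Ce^{-\alpha n/2}$, and the derivatives of $R_d$ up to order three are bounded by $C$. Consequently $R^*$ is Lipschitz and semiconcave, with constants independent of $T$.
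\end{lemma}
Here a function is semiconcave if subtracting $C|\eta|^2$ makes it concave, for some $C$.

\subsection{Proof of Theorem~\ref{thm:flat}}

Fix a compact cube $Q$ of parameters, and a slightly larger cube $Q'$ inside the domain. For small $h>0$, write $X\lesssim Y$ if $X\le C\log^C(1/h)\,Y$. All constants are independent of $T$. The exponents $\kappa_0,\kappa_1,\dots$ lie in $(0,1/3)$ and depend only on the quantities listed in the theorem.

Let $\eta(t)$ be a curve in $Q'$, defined on an interval of bounded length and having three bounded derivatives. Primes will denote derivatives in $t$ until the end of Step 1. Cut the interval into $O(h^{-1/3})$ \emph{cells} of length at most $h^{1/3}$.

Consider a cell $J$ and a node with $|z|\le2\log^2(1/h)$. Let $\bar q_z$ be the maximum of $q_z$ on $J$. For small $h$ we have $q_z\ge\bar q_z/2$ on $J$, and $S_z\eta(J)$ has diameter less than $r_0$. Put $R_{z,d}(t)=q_z(\eta(t))\,R_d(S_z\eta(t))$. For an open interval $U\subset J$ define
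\begin{gather*}
\sigma_z(U)=\sup\{R_{z,d}''(t):\ t\in J,\ d\text{ is optimal at }S_z\eta(u)\text{ for some }u\in U\},\\
\nu_{z,U}=\big(\sigma_z(U)\,\mathrm dt-W_z''\big)/\bar q_z,\qquad D_z(U)=\nu_{z,U}(U).
\end{gather*}
By Lemma~\ref{lem:basic}, $|\sigma_z(U)|\lesssim\bar q_z$. On $U$, the function $W_z$ is the minimum of the functions $R_{z,d}$ that enter $\sigma_z(U)$. So $W_z-\sigma_z(U)t^2/2$ is concave there, and $\nu_{z,U}$ is a nonnegative measure. It bounds the curvature that comes from changing the design. Since $\sigma_z$ is monotone in $U$, cutting $U$ into open subintervals cannot increase the total of $D_z$.

The next lemma is the main step.

\begin{lemma}\label{lem:cut}
There is $\kappa_0$ such that, for small $h$ and $|z|\le\log^2(1/h)$, the cells can be cut into a total of $O(h^{-2/3})$ open intervals $U$ with $\sum_UD_z(U)\le h^{\kappa_0}$.
\end{lemma}

For part (ii), take $z=0$, fix $\beta$, and let $t=\pi$ range over a compact subinterval of $(0,1)$. All risks are linear in $t$, so $\sigma_0=0$. By Lemma~\ref{lem:cut}, the measure $-(R^*)''$ has mass at most $h^{\kappa_0}$ outside a finite set. Letting $h\to0$ proves (ii). We prove (i) in four steps.

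\medskip\noindent\emph{Step 1: most points of a line.}
Let $\eta(t)$ be a chord of $Q'$ with unit speed, and let $\nu$ be the sum of the measures $\nu_{z,U}$ from Lemma~\ref{lem:cut}. Discard the points $t$ within $2h$ of an endpoint of some $U$. Also discard those with $\nu[t-h,t+h]>h^{1+\kappa_0/2}$. By Fubini's theorem and Markov's inequality, the discarded set has measure $O(h^{1/3}+h^{\kappa_0/2})$.

Take a remaining $t$ and a design $d$ optimal at $S_z\eta(t)$. The function $F=R_{z,d}-W_z$ is nonnegative and vanishes at $t$, so $F'(t-)\le0\le F'(t+)$. Also $F''\le\bar q_z\nu$ on $[t-h,t+h]$. Integrating twice gives $F\le\bar q_zh^{2+\kappa_0/2}$ there. Thus, with $\kappa_1=\kappa_0/3$, outside a set of $t$ of measure at most $h^{\kappa_1}$ every such $d$ satisfies
\begin{equation}\label{eq:line}
R_d(S_z\eta(u))-V_z(\eta(u))\le h^{2+\kappa_1}\qquad(|u-t|\le h).
\end{equation}

\medskip\noindent\emph{Step 2: most balls.}
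Let $p$ be the dimension of $Q$. Apply Fubini's theorem over lines. For $\eta$ outside a subset of $Q$ of measure $O(h^{\kappa_1/2})$, \eqref{eq:line} holds along all but a fraction $h^{\kappa_1/2}$ of the directions through $\eta$.

Fix such an $\eta$, a design $d$ optimal at $S_z\eta$, and put $F=R_d\circ S_z-V_z\geq0$. Then $F\le h^{2+\kappa_1}$ on all but a fraction $h^{\kappa_1/2}$ of the ball of radius $h$ about $\eta$. By comparing volumes, every $\zeta$ within $h/2$ of $\eta$ is the midpoint of two points $\zeta\pm v$ satisfying this bound, with $|v|=O(h^{1+\kappa_1/(2p)})$. The function $-F$ is semiconcave with constant $\lesssim1$. Therefore
\[
F(\zeta)\lesssim h^{2+\kappa_1}+h^{2+\kappa_1/p}.
\]

The functions $R_d\circ S_z$, $q_{z+e_{ix}}/q_z$ and $w_\theta(z)/q_z$ have derivatives $\lesssim1$ up to order three. The number of nodes considered is also $\lesssim1$. Taylor's theorem and a union bound now give $\kappa_2$ with the following property.
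\begin{quote}
For small $H$ and all $\eta$ outside a subset of $Q$ of measure at most $H^{\kappa_2}$, every gap $g_{z,a}$ with $|z|\le\frac12\log^2(1/H)$ is within $H^{2+\kappa_2}$ of a quadratic polynomial on the ball of radius $H$ about $\eta$.
\end{quote}

\medskip\noindent\emph{Step 3: comparing gaps.}
Put $\epsilon=\kappa_2/4$ and $H=h^{1-\epsilon}$, so that $H^{2+\kappa_2}\le h^{2+\epsilon}$. Put $n_h=\lceil\log^{3/2}(1/h)\rceil$. Tile $Q$ by cubes of diameter between $H/4$ and $H/2$, and discard those that lie inside the exceptional set of Step 2.

On the $h$-neighborhood of a remaining cube, each $g_{z,a}$ with $|z|\le n_h$ is within $h^{2+\epsilon}$ of a quadratic $P$. Let $\|P\|$ be the maximum of $|P|$ on the cube. For $\eta$ in the cube and $|\eta'-\eta|\le h$, equivalence of norms on quadratics gives
\[
|P(\eta')-P(\eta)|\le Ch^\epsilon\|P\|.
\]
The Remez inequality of \citet{BG73} says that a quadratic satisfies $|P|\le u\|P\|$ on at most a fraction $C_p\sqrt u$ of a cube. Discard this set, with $u=h^{\epsilon/2}$, for every $z$ and $a$. At the remaining $\eta$, the values $|P(\eta)|$ and $|P(\eta')|$ differ by a factor of at most 2. So there is $\kappa_3$ such that, outside a set of measure at most $h^{\kappa_3}$,
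\[
g_{z,a}(\eta)\le2g_{z,a}(\eta')+3h^{2+\epsilon}\qquad(|z|\le n_h,\ |\eta'-\eta|\le h),
\]
and the same holds with $\eta$ and $\eta'$ exchanged.

For these nodes, $q_z(\eta)$ and $q_z(\eta')$ also differ by a factor of at most 2. Let $d$ satisfy $\P(N\ge n)\le Ce^{-\alpha n/2}$ at both points. Nodes deeper than $n_h$ contribute at most $h^3$ to \eqref{eq:gaps}, and $\E N$ is bounded. Hence
\begin{equation}\label{eq:compare}
\Delta_d(\eta)\le4\Delta_d(\eta')+Ch^{2+\epsilon},\qquad \Delta_d(\eta')\le4\Delta_d(\eta)+Ch^{2+\epsilon}.
\end{equation}
By Lemma~\ref{lem:basic}, the tail condition holds for every design that is optimal at either point, for any truncation length.

\medskip\noindent\emph{Step 4: all truncation lengths and all scales.}
Take the union of the exceptional sets for $T\in\{1,\dots,n_h,\infty\}$. For $T>n_h$, truncating an optimal design shows that the minimal risk is within $h^3$ of the non-truncated one. So \eqref{eq:compare} for such $T$ follows from the case $T=\infty$. The measures $(n_h+1)h^{\kappa_3}$ are summable over $h=2^{-j}$. The Borel--Cantelli lemma gives (i) almost everywhere in $Q$, with $\kappa=\epsilon$. Countably many cubes cover the domain. \hfill$\square$

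\subsection{Proof of Theorem~\ref{thm:known}}

We first note a uniform bound. Consider a design that is optimal for some prior and some pool of workers allowed by $\Theta$. It stops once its computed posterior leaves $[c,1-c]$. An answer $1$ multiplies its computed odds by at least $1+\gamma$, and has conditional probability at least $\gamma$ under any parameter in $\Theta$. Therefore
\begin{equation}\label{eq:tails}
\text{all such designs have uniformly exponential tails for $N$ throughout }\Theta.
\end{equation}
In particular their risks are uniformly bounded and continuous on $\Theta$.

Let $\pi$ satisfy Theorem~\ref{thm:flat}(i) with $s=0$. Let $T_0$ be the least $T$ with $R^*<\min(\pi,1-\pi)$; if there is none, there is nothing to prove. Since $R^*$ is continuous in $\pi$ and nonincreasing in $T$, this inequality holds on one neighborhood of $\pi$ for all $T\ge T_0$. No extra label is bought when $\hat\pi$ lies in that neighborhood. By Theorem~\ref{thm:flat} and \eqref{eq:tails}, the excess risk on an object is at most $C|\hat\pi-\pi|^{2+\kappa}$ for all $\hat\pi$ and all $T\ge T_0$.

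The recorded values are bounded by $1/\gamma$ and have conditional mean $\pi$ given the past. After $k$ objects, Azuma's inequality gives $\E|\hat\pi-\pi|^{2+\kappa}\le Ck^{-1-\kappa/2}$. This is summable. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:unknown}}

We need two more lemmas. The \emph{fiber} of a map $q$ through $\eta$ is $\{\eta'\in\Theta:q(\eta')=q(\eta)\}$.

\begin{lemma}\label{lem:fiber}
Let $q$ be a polynomial map in the probabilities $(\pi,p_{\theta i})\in\Theta$.
\begin{enumerate}
\item[(a)] If $G\subset\Theta$ has full measure, then for almost every $\eta$ the points of $G$ are dense in the fiber through $\eta$.
\item[(b)] Let $\Gamma$ be a bounded semialgebraic map on $\Theta$. For almost every $\eta$ such that $\Gamma$ is constant on the fiber through $\eta$, there is $C$ with $|\Gamma(\eta')-\Gamma(\eta)|\le C|q(\eta')-q(\eta)|$ for all $\eta'\in\Theta$.
\end{enumerate}
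\end{lemma}

\begin{lemma}\label{lem:typical}
Almost every $\eta\in\Theta$ has the following properties.
\begin{enumerate}
\item[(a)] All designs optimal at $\eta$ have the same risk at each $\eta'\in\cN(\eta)$.
\item[(b)] $\eta$ is not in the closure of $\cB(\eta)$.
\item[(c)] There is $C$ such that, for every design $d$ of finite risk at $\eta$ and all $\eta',\eta''\in\cN(\eta)$,
\[
|\KL_d(\eta,\eta')-\KL_d(\eta,\eta'')|\le C\,\Delta_d(\eta)\,|\eta'-\eta''|.
\]
\item[(d)] Some self-checking template $\psi$ has $\Delta_\psi(\eta)=0$.
\end{enumerate}
\end{lemma}

\noindent\emph{Part (i).} The information in an audit is continuous in $\eta'$ and positive for $\eta'\ne\eta$. By Lemma~\ref{lem:typical}(b) it is bounded below on $\cB(\eta)$, so $C^*(\eta)<\infty$. If $\cB(\eta)$ is empty, take $\omega=0$. Otherwise Lemma~\ref{lem:typical}(c) with $\eta''=\eta$ bounds information by a constant multiple of cost, so $C^*(\eta)>0$.

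\medskip\noindent\emph{Part (ii).} Let $G$ be a set of full measure on which the regret is subpolynomial. The set $\cN(\eta)$ is defined by the equations $q_z(\eta')=q_z(\eta)$ for the nodes that optimal designs reach. By Hilbert's basis theorem, finitely many of them suffice. So $\cN(\eta)$ is a fiber of one of countably many polynomial maps. By Lemma~\ref{lem:fiber}(a), $G$ is dense in $\cN(\eta)$ for almost every $\eta$.

Fix such an $\eta\in G$ satisfying Lemma~\ref{lem:typical}, and a design $d^*$ optimal at $\eta$. By Lemma~\ref{lem:typical}(a), $\cB(\eta)$ is the part of $\cN(\eta)$ where the continuous function $\Delta_{d^*}$ is positive. Hence $G$ is dense in $\cB(\eta)$.

Suppose $\Reg_K(\eta)\le A\log K$ along a sequence $K\to\infty$. Let $\omega_K$ be the expected counting measure of $d_1,\dots,d_K$ under $\eta$, divided by $\log K$. Its cost is at most $A$.

Take $\eta'\in G\cap\cB(\eta)$. Designs form a compact space in the product topology. Risk is lower semicontinuous on it, being the increasing limit of the losses incurred in the first $n$ steps. So there is $\delta>0$ with $\Delta_d(\eta)+\Delta_d(\eta')\ge2\delta$ for all $d$. Let $E$ be the event that $\Delta_{d_k}(\eta)\ge\delta$ for at least half of the objects. Then
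\[
\P_\eta(E)+\P_{\eta'}(E^c)\le\frac{2(\Reg_K(\eta)+\Reg_K(\eta'))}{\delta K}\le K^{-1+o(1)}.
\]
The inequality of \citet{BH79} bounds the left side below by $\frac12e^{-\mathcal K}$, where $\mathcal K$ is the divergence between the two laws of the whole run. By the chain rule, $\mathcal K/\log K$ is the information of $\omega_K$ against $\eta'$. This information is therefore at least $1-o(1)$.

By Lemma~\ref{lem:typical}(c), the information of $\omega_K$ is Lipschitz on $\cN(\eta)$, uniformly in $K$. So the bound $1-o(1)$ extends from a dense subset to all of $\cB(\eta)$, uniformly. Rescaling $\omega_K$ gives $C^*(\eta)\le A$.

\medskip\noindent\emph{Part (iii): choice of inputs.} Truncate the designs in a finite measure $\omega$ of finite cost at depth $j$. As $j\to\infty$, the costs converge to that of $\omega$. The informations are continuous in $\eta'$ and increase to that of $\omega$. Together with Lemma~\ref{lem:typical}(c), this shows that rational combinations of bounded designs suffice in the definition of $C^*$. Each such combination is feasible on a coanalytic set of $\eta$, so $C^*$ is Lebesgue measurable.

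Fix $\epsilon>0$. Let $\eta$ satisfy Lemma~\ref{lem:typical}, let $\psi$ be as in part (d), and let $\delta>0$. We claim that for all large $B$:
\begin{quote}
$(*)$ Some $\omega$ of the form allowed in step 2 has, at $\eta$, cost at most $C^*(\eta)+\epsilon$ and information at least $1+2/B$ throughout $A_\psi$.
\end{quote}
The set $A_\psi$ is compact. The template contains a design optimal at $\eta$, so Lemma~\ref{lem:typical}(a) gives $A_\psi\cap\cN(\eta)\subset\cB(\eta)$. Take a measure with cost less than $C^*(\eta)+\epsilon$ and information greater than 1 on $\cB(\eta)$. Each point of $A_\psi\cap\cN(\eta)$ has a neighborhood on which a truncation of this measure has information greater than 1. Each other point of $A_\psi$ has a neighborhood on which a truncated optimal design, given a large weight, does the same. Choose a finite subcover and add these optimal designs, which cost nothing, to the measure. A sufficiently deep truncation of the sum proves $(*)$.

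We can now choose $n$, then $\delta$, then $B$, so that the following hold outside a set of $\eta$ of measure at most $\epsilon$:
\begin{enumerate}
\item some self-checking template of depth at most $n$ has $\Delta_\psi(\eta)=0$;
\item none of the finitely many templates considered has $0<\Delta_\psi(\eta)<\delta$;
\item $(*)$ holds for a template considered.
\end{enumerate}

\medskip\noindent\emph{Part (iii): regret of Algorithm 2.} Fix such an $\eta$, outside the null sets used below. By identifiability, compactness and Hoeffding's inequality, an estimate from $j$ audits misses a fixed neighborhood of $\eta$ with probability exponentially small in $j$.

Step 1 has regret $o(\log K)$. When $\hat\eta$ is near $\eta$, the pair in $(*)$ is feasible at $\hat\eta$. Costs are continuous in the parameter and weights are bounded. So step 2 has expected regret at most $(C^*(\eta)+\epsilon+o(1))\log K$.

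The log-likelihood ratios in step 3 are linear in finitely many outcome counts, with uniformly bounded coefficients. They all exceed $\log K$ if $\hat\eta$ is near $\eta$ and the counts are within a small multiple of $\log K$ of their means. Hence new audits are needed with probability $O(e^{-a\sqrt{\log K}})$ for some $a>0$. They contribute $o(1)$ to the regret.

Next we bound the chance of choosing a template with $\Delta_\psi(\eta)>0$, that is, with $\eta\in A_\psi$. Given step 1, the likelihood ratio of $\hat\eta$ to $\eta$ has mean one. By Markov's inequality, such a template is accepted with probability at most $1/K$. The new audits select one with probability $o(1/K)$. By \eqref{eq:tails}, these events contribute $O(1)$.

It remains to treat step 4 when $\Delta_\psi(\eta)=0$. Let $q$ list the outcome probabilities of $b$. Let $\Gamma$ list the parameters of the workers in $I_0$ and the posteriors at the open leaves. The runs of $b$ are independent and identically distributed. Let $\hat q_j$ be the frequencies after $j$ runs and $\hat\eta_j$ the estimate. As $\psi$ is self-checking, Lemma~\ref{lem:fiber}(b) gives
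\[
|\Gamma(\hat\eta_j)-\Gamma(\eta)|\le C|q(\hat\eta_j)-q(\eta)|\le2C|\hat q_j-q(\eta)|.
\]
Apply Theorem~\ref{thm:flat} to the pool $I_0$ at each open leaf, and use \eqref{eq:tails} for large errors. The expected excess risk on the next object is at most
\[
C\,\E|\hat q_j-q(\eta)|^{2+\kappa}=O(j^{-1-\kappa/2}).
\]
So step 4 contributes $O(1)$, and $\limsup_K\Reg_K(\eta)/\log K\le C^*(\eta)+\epsilon$.

\medskip\noindent\emph{Part (iii): one procedure for all parameters.} Choose inputs as above for each $\epsilon=2^{-j}$. By continuity of measure there are $K_1<K_2<\cdots$ such that, outside a set of measure $2^{1-j}$, the $j$-th inputs give
\[
\Reg_K(\eta)\le(C^*(\eta)+2^{1-j})\log K\qquad\text{for all }K\ge K_j.
\]
Use the $j$-th inputs when $K_j\le K<K_{j+1}$. By the Borel--Cantelli lemma, the upper limit of $\Reg_K/\log K$ is at most $C^*$ almost everywhere. Parts (i) and (ii) give the matching lower limit. \hfill$\square$

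\section{Proof of Supporting Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:basic}}

After any history, an optimal design has remaining risk at most 1, and hence expected remaining sample size at most $1/c$. So it takes more than $\lceil2/c\rceil$ further responses with probability at most $1/2$. Iterating gives the first bound.

The derivatives of $w_\theta(z)$ of order $j\le3$ are bounded by $C(1+|z|)^jw_\theta(z)$, uniformly in $l$. In particular, moving the parameter by at most $r_0$ multiplies $w_\theta(z)$ by at most $e^{Cr_0(1+|z|)}$. For small $r_0$ this gives the second tail bound. It also justifies differentiating the series
\[
R_d=\sum_{\text{terminal histories}}\ \sum_\theta w_\theta(z)\big(\mathbf 1_{\{D\ne\theta\}}+c|z|\big)
\]
three times, with uniform bounds. Locally, $R^*$ is a minimum of such functions, which gives the last assertion. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:cut}}

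The number $Y$ of nodes of depth $n_0$ grows polynomially in $n_0$. Fix $n_0$ so large that $\rho=4e^{-\alpha n_0}$ satisfies
\begin{equation}\label{eq:contract}
\rho Y\le1/2.
\end{equation}

Work in a cell $J$. For a block $b$ of depth $n_0$ that starts at $z$ and respects the truncation, let $\mu_b(y)$ be the number of its open leaves with counts $y$. Then
\[
W_z=\min_bF_b,\qquad F_b=\varphi_b+\sum_{|y|=n_0}\mu_b(y)W_{z+y}.
\]
Terms deeper than $T$ are absent here and below. The loss $\varphi_b$ incurred inside the block is a linear combination, with bounded coefficients, of the $w_\theta(z+y)$ with $|y|<n_0$. Thus $|\varphi_b'''|\lesssim\bar q_z$.

Call $b$ \emph{active} at $t$ if $F_b(t)=W_z(t)$. At such a point, $\mu_b(y)q_{z+y}/q_z$ is at most the probability that an optimal design takes $n_0$ responses. By Lemma~\ref{lem:basic}, every block active somewhere in $J$ satisfies
\begin{equation}\label{eq:mult}
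\mu_b(y)\,\bar q_{z+y}\le\rho\,\bar q_z .
\end{equation}

We claim that any open interval $U\subset J$ can be cut into at most $L_0$ open intervals $U'$ with
\begin{equation}\label{eq:rec}
\sum_{U'}D_z(U')\le Ah^{1/3}|U|+\rho\sum_{|y|=n_0}D_{z+y}(U).
\end{equation}
Here $A\lesssim1$, and $L_0$ depends only on the number of blocks. To prove this, put
\[
s_b=\sup_J\varphi_b''+\sum_y\mu_b(y)\,\sigma_{z+y}(U).
\]
A design optimal at $u\in U$ consists of a block $b$ active at $u$, followed by designs optimal at the open leaves. It therefore has $R_{z,d}''\le s_b$ on $J$.

Among the blocks active somewhere in $U$, choose $b$ with the largest $s_b$. Let $t_1$ and $t_2$ be the infimum and supremum of the points of $U$ where it is active. Put $U'=(t_1,t_2)$, and omit this interval if it is empty. By the choice of $b$, we have $\sigma_z(U')\le s_b$. Also $W_z\le F_b$, with equality at $t_1$ and $t_2$. Hence
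\[
W_z'(t_1+)\le F_b'(t_1+),\qquad W_z'(t_2-)\ge F_b'(t_2-),
\]
which gives $-W_z''(U')\le-F_b''(U')$. Therefore
\begin{align*}
\bar q_zD_z(U')&\le s_b|U'|-F_b''(U')\\
&=\int_{U'}\Big(\sup_J\varphi_b''-\varphi_b''\Big)\mathrm dt+\sum_y\mu_b(y)\,\bar q_{z+y}\,\nu_{z+y,U}(U').
\end{align*}
By \eqref{eq:mult},
\[
D_z(U')\le Ah^{1/3}|U'|+\rho\sum_y\nu_{z+y,U}(U').
\]

The block $b$ is nowhere active in the at most two intervals that make up $U\setminus[t_1,t_2]$. Repeat the construction in each of them, with the same numbers $s_b$. Every repetition eliminates a block, so a bounded number of intervals results. They are disjoint, and the measures $\nu_{z+y,U}$ are nonnegative. Summing proves \eqref{eq:rec}.

Let $L=YL_0$. By induction on $j$, the cell $J$ can be cut into at most $L^j$ intervals whose total $D_z$ is at most
\begin{equation}\label{eq:iter}
2Ah^{1/3}|J|+\rho^j\sum_{y_1,\dots,y_j}D_{z+y_1+\dots+y_j}(J).
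\end{equation}
For the inductive step, take the common refinement of the subdivisions for the $Y$ nodes $z+y$. This does not increase their totals. Then apply \eqref{eq:rec} to each of its intervals and use \eqref{eq:contract}.

Finally, let $v$ be any node of depth at most $2\log^2(1/h)$. Expanding $(q_vV_v)''$ gives $D_v(J)\lesssim|J|+|V_v''|(J)$. Along the whole curve, $V_v$ is Lipschitz and semiconcave with constants $\lesssim1$. So $|V_v''|$ has total mass $\lesssim1$, and $\sum_JD_v(J)\lesssim1$.

Take $j=\lfloor\log(1/h)/(3\log L)\rfloor$ and sum \eqref{eq:iter} over the cells. There are $O(h^{-2/3})$ intervals, and the total is $\lesssim h^{1/3}+2^{-j}$. This is at most $h^{\kappa_0}$ for a suitable $\kappa_0$ and all small $h$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:fiber}}

Let $r$ be the maximal rank of the derivative of $q$. It is attained on an open set of full measure, and the semialgebraic set $q(\Theta)$ has dimension $r$. Call a subset of $q(\Theta)$ \emph{small} if its $r$-dimensional Hausdorff measure is zero. By the constant rank theorem and Fubini's theorem, the preimage of a small set is null.

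We use two standard facts \citep{BCR98}. First, for a nonempty semialgebraic set $S$, the set $\bar S\setminus S$ has smaller dimension than $S$. Second, given a semialgebraic function on $S$, there is a closed subset of smaller dimension outside which $S$ is a $C^1$ manifold and the function is $C^1$.

(a) Let $U$ be an open ball with rational center and radius that meets $\Theta$. Let $O$ be the set of interior points of $U\cap\Theta$ at which the rank is $r$. It is dense in $U\cap\Theta$, so $q(U\cap\Theta)\setminus q(O)$ is small by the first fact. By the constant rank theorem and Fubini's theorem, the values in $q(O)$ whose fiber misses $O\cap G$ also form a small set. So for almost every $\eta$, if the fiber through $\eta$ meets $U$ then it meets $U\cap G$. There are countably many such balls.

(b) For each coordinate of $\Gamma$, the supremum and the infimum over a fiber are bounded semialgebraic functions on $q(\Theta)$. By the second fact, for almost every $\eta$ they are Lipschitz near $q(\eta)$. They coincide at $q(\eta)$ by hypothesis. This gives the bound when $q(\eta')$ is near $q(\eta)$, and boundedness gives it elsewhere. \hfill$\square$

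\subsection{Proof of Lemma~\ref{lem:typical}}

We give the proof for $T=\infty$ and treat finite $T$ at the end. For almost every $\eta$, the $2M$ one-step log-likelihood ratios are linearly independent over $\mathbb Q$. We assume this. Then the vectors $w(z)=(w_0(z),w_1(z))^\top$ of distinct nodes are not proportional. In this proof a prime on $w$, $A_i$ or $\Lambda$ denotes evaluation at $\eta'$.

\medskip\noindent\emph{Step 1: workers who are used late are identified.}
Let $\mathcal S$ be a set of pairs (node, worker). Call a node \emph{reachable} if it can be reached from $0$ by steps $z\to z+e_{ix}$ with $(z,i)\in\mathcal S$. Suppose that all nodes appearing in $\mathcal S$ are reachable. We claim that there are $n_0\le n_1$, depending only on $\mathcal S$, with the following property.
\begin{quote}
Suppose $\eta'\in\Theta$ and $q_z(\eta')=q_z(\eta)$ at all reachable nodes of depth at most $n_1$. Then every worker appearing in $\mathcal S$ at depth at least $n_0$ has the same parameters under $\eta$ and $\eta'$. Moreover $w'(z)=w(z)$ at all reachable nodes of depth at least $n_0$.
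\end{quote}

Say that the triple $(i,x,j)$ \emph{occurs} at $z$ if both $(z,i)$ and $(z+e_{ix},j)$ are in $\mathcal S$. There are finitely many triples. Choose $n$ so that every triple occurring at depth at least $n$ occurs at two distinct nodes. Put $n_0=n+M+1$. Take $n_1\ge n_0$ so large that each of these triples has two occurrences of depth at most $n_1-2$. Define
\[
A_i=\begin{pmatrix}1&1\\p_{0i}&p_{1i}\end{pmatrix},\qquad G_i=(A_i')^{-1}A_i,\qquad \Lambda_{ix}=\mathrm{diag}\big(f_{0,i}(x),f_{1,i}(x)\big).
\]
Each $G_i$ has positive determinant and column sums equal to 1.

Since $A_iw(z)=(q_z,q_{z+e_{i1}})^\top$, we have
\begin{equation}\label{eq:G}
w'(z)=G_iw(z)\qquad\text{for }(z,i)\in\mathcal S,\ |z|<n_1.
\end{equation}
At an occurrence of $(i,x,j)$ of depth at most $n_1-2$, this gives $G_j\Lambda_{ix}w(z)=\Lambda_{ix}'G_iw(z)$. Two occurrences supply two independent vectors. So
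\begin{equation}\label{eq:inter}
G_j\Lambda_{ix}=\Lambda_{ix}'G_i
\end{equation}
for every triple that occurs at depth at least $n$.

Take a pair of $\mathcal S$ at depth at least $n+M$, and a path leading to it. Some worker $i$ appears twice on the path at depths $n,\dots,n+M$. Multiplying \eqref{eq:inter} between the two appearances gives $G_i\Lambda=\Lambda'G_i$, with $\Lambda$ and $\Lambda'$ diagonal. The entries of $\Lambda$ are distinct by rational independence. Hence $G_i$ is diagonal or antidiagonal. Its determinant and column sums force it to be the identity.

Thus worker $i$ has the same parameters under $\eta$ and $\eta'$. By \eqref{eq:inter}, the matrix of the next worker on the path is also the identity, and so on to the end of the path. So all workers appearing at depth at least $n_0-1$ are identified. Now \eqref{eq:G} gives $w'=w$ at the pairs of depth $n_0-1$, and the equality passes to all their descendants. This proves the claim.

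\medskip\noindent\emph{Step 2: proof of (d).}
Choose an optimal design whose action depends only on the node, and let $\mathcal S$ be the set of pairs that it uses. Take its first $n_1$ steps as the block, and let $I_0$ be the set of workers it uses at depth at least $n_0$. This template has $\Delta_\psi(\eta)=0$. Step 1 applies at every parameter with rationally independent log-likelihood ratios, so the template is self-checking.

From now on, let $\mathcal S$ be the set of pairs used by \emph{all} designs optimal at $\eta$. Take the corresponding $n_0$, and let $I_0$ be the set of workers appearing at depth at least $n_0$. Call the reachable nodes of depth $n_0$ the \emph{frontier}. By Step 1,
\begin{equation}\label{eq:fixed}
\text{the parameters of $I_0$, and $w$ on the frontier, are constant on }\cN(\eta).
\end{equation}
Let $R^*_{I_0}$ denote the minimal risk for the pool $I_0$. Then $R^*=R^*_{I_0}$ at $S_z\eta$ for every frontier node $z$.

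\medskip\noindent\emph{Step 3: the other workers are useless there by a margin.}
For small $t>0$, \emph{improve} each worker outside $I_0$ by replacing $(p_0,p_1)$ with $(p_0-t,p_1+t)$. Randomizing the improved worker's answer reproduces any worker with parameters $p_0-t\le\tilde p_0\le\tilde p_1\le p_1+t$. So the minimal risk is nonincreasing in $t$.

On each line of parameters in this direction, at most one point satisfies $R^*=R^*_{I_0}$ and loses this equality under every improvement. By Fubini's theorem, such points form a null set. There are countably many choices of $I_0$ and $z$. Hence, for almost every $\eta$, there is $t>0$ for which the improvement lowers the minimal risk at no frontier node.

An original worker can also be simulated at a discount. With probability $2t/(p_1-p_0+2t)\ge2t$, toss a free coin with mean $(p_0+p_1)/2$. Otherwise ask the improved worker. Randomization cannot beat the minimal risk. Therefore every design $d$ started at a frontier node satisfies
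\begin{equation}\label{eq:margin}
\Delta_d(S_z\eta)\ge2tc\ \E_{S_z\eta}[\text{number of labels from workers outside }I_0].
\end{equation}

\medskip\noindent\emph{Step 4: proof of (a).}
Fix a set $I_0$ and the parameters of its workers. Let $\xi$ collect the prior and the parameters of the other workers. Write the right tangent of the concave function $R^*_{I_0}$ at prior log-odds $l$ as $(1-\pi)\varrho_0(l)+\pi\varrho_1(l)$. Where $R^*_{I_0}$ is differentiable, every optimal design has conditional risks $\varrho_0(l)$ and $\varrho_1(l)$.

By Theorem~\ref{thm:flat}(i) with $s=0$, at almost every prior $R^*_{I_0}$ is within $O(h^{2+\kappa})$ of its tangent at distance $h$. By concavity, its slopes there differ from that of the tangent by $O(h^{1+\kappa})$. So $\varrho_0$ and $\varrho_1$ have derivative zero almost everywhere. The same is then true of
\[
\varrho(\xi)=\big(\varrho_\theta(l+z\cdot\lambda)\big)_{\theta,\ |z|=n_0}.
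\]

Fix two blocks of depth $n_0$, and follow each by designs for the pool $I_0$ whose conditional risks are given by a vector $v$. The difference of the two total risks is a polynomial $P(\xi,v)$. For every multi-index $j$, the function $\xi\mapsto(\partial_\xi^jP)(\xi,\varrho(\xi))$ is differentiable almost everywhere, with gradient $(\nabla_\xi\partial_\xi^jP)(\xi,\varrho(\xi))$. A gradient vanishes at every density point of the zero set at which it exists. By induction on $j$, for almost every $\xi$ with $P(\xi,\varrho(\xi))=0$, all these derivatives vanish. The polynomial $P(\cdot,\varrho(\xi))$ is then identically zero.

There are countably many choices of $I_0$, $n_0$ and blocks. So for almost every $\eta$, any two optimal designs have equal risks at every $\eta'$ that gives the same parameters to $I_0$. By \eqref{eq:fixed}, this includes all of $\cN(\eta)$.

\medskip\noindent\emph{Step 5: proof of (b).}
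Let $\eta'\in\cN(\eta)$ be close to $\eta$, and let $d'$ be optimal at $\eta'$. The finitely many positive gaps at depth less than $n_0$ remain positive at $\eta'$. So the first $n_0$ steps of $d'$ use only actions that are optimal at $\eta$.

At a frontier node, the posterior and the workers in $I_0$ are unchanged, by \eqref{eq:fixed}. The other workers of $\eta'$ can be reproduced by the improved workers of Step 3. Hence a continuation optimal at $\eta$ is also optimal at $\eta'$. Substituting such continuations into $d'$ gives a design optimal at both points. Thus $\eta'\notin\cB(\eta)$.

\medskip\noindent\emph{Step 6: proof of (c).}
Say that a run of $d$ \emph{departs} when it first takes an action with positive gap at depth less than $n_0$, or asks a worker outside $I_0$ at depth at least $n_0$. Let $E$ be the event of departure. Let $N_E$ count the labels bought from the departure onwards.

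By \eqref{eq:gaps} and \eqref{eq:margin}, $\P_\eta(E)\le C\Delta_d(\eta)$. The expected loss from the departure onwards equals the minimal risk there, which is at most 1, plus the expected sum of the gaps from then on. Therefore
\[
c\,\E_\eta N_E\le\P_\eta(E)+\Delta_d(\eta).
\]

A run without departure either ends at a reachable node, or passes the frontier and then uses only $I_0$. By \eqref{eq:fixed}, it has the same probability under $\eta'$ and $\eta''$. A run with departure contains at most $n_0+N_E$ labels from outside $I_0$. Its log-probabilities under $\eta'$ and $\eta''$ thus differ by at most $C(1+n_0+N_E)|\eta'-\eta''|$. Taking expectations under $\eta$ gives (c).

\medskip\noindent\emph{Finite $T$.}
There are finitely many designs, and their risks are polynomials. At almost every $\eta$, designs with equal risks have identical polynomials, and the set of optimal designs is locally constant. This gives (a) and (b). For (c), the left side vanishes when $d$ is optimal, while the finitely many other designs have $\Delta_d(\eta)>0$ and smooth divergences. For (d), any optimal design is a self-checking template with no open leaves. \hfill$\square$

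\end{document}
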